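# When Is Shrinking the Initial Noise a Temperature? Sharp Exponents for FSQ Tokens in Continuous Diffusion for Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion samplers for discrete tokens are sometimes started from $\mathcal N(0,\tau^2\mathrm I)$ with $\tau<1$, in the hope of removing unlikely outputs. A true temperature would turn a token of probability $\varepsilon$ into one of probability about $\varepsilon^{1/\tau^2}$. We ask which exponent the exact sampler guarantees for all token distributions, and how it depends on the codebook. For base2 Finite Scalar Quantization (FSQ) in dimension $n$, the exponent is exactly the positive root of $\tau^2\kappa^2+(n-2)\kappa=n-1$. This equals $1/\tau^2$ for $n=1$ and $1/\tau$ for $n=2$, and it tends to $1$ as $n$ grows. For base3 FSQ, every token with a zero coordinate can become more likely, however rare it is. Rescaling the coordinates of base2 FSQ geometrically brings the exponent arbitrarily close to $1/\tau^2$, uniformly in $n$. No family of codebooks with more than $2^n$ tokens in $\mathbb R^n$ approaches this value.

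## 1. Introduction

Autoregressive models of text and speech have a simple way to avoid unlikely outputs: token probabilities are raised to a power before sampling. Continuous Diffusion for Categorical Data, or CDCD (Dieleman et al., 2022), has no step at which a token is drawn. Its deterministic sampler carries Gaussian noise to a token embedding, and all the randomness lies in the initial point. A natural substitute for temperature is therefore to reduce the variance of that point.

Popov et al. (2026) recently studied which arrangements of token embeddings suit CDCD. They argued for the grids of Finite Scalar Quantization (Mentzer et al., 2024), on the basis of nearest neighbour distances and prediction accuracy. They also report that their text-to-speech model sounds better and is more intelligible when started from $\mathcal N(0,(2/3)^2\mathrm I)$. The codebook and the noise scale appear there as unrelated choices. In this paper we ask how they interact: *for which codebooks does shrinking the initial noise suppress rare tokens, and by how much?*

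We measure suppression by the best exponent $\kappa$ such that an event of probability $\varepsilon$ is generated with probability at most $\varepsilon^{\kappa-o(1)}$, whatever the token distribution. Uniformity over distributions matters because a conditional model uses one codebook for all conditionings.

We make three contributions: (i) we bound the exponent of any codebook from both sides by a variance-to-bias ratio, and determine exactly when it exceeds $1$; (ii) we compute it for base2 and base3 FSQ, and show how it deteriorates when a token is generated as part of a sequence; (iii) we prove that the ideal exponent $1/\tau^2$ can be approached with $V$ tokens in $\mathbb R^n$ if and only if $V\le 2^n$, and that rescaled base2 FSQ approaches it.

Section 2 reviews earlier work and Section 3 fixes notation. The results are stated in Section 4 and evaluated in Section 5, and Section 6 concludes. Proofs are in the appendices.

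## 2. Related Work

### 2.1 Temperature in Flows and Diffusions

Reduced-variance sampling is standard for normalizing flows (Kingma & Dhariwal, 2018). It tempers the density exactly when the Jacobian determinant is constant, and Peñaherrera et al. (2026) use it as approximate tempering for the probability flow. Several related heuristics are known to differ from tempering. Xu et al. (2025) observe that reducing the noise of a stochastic sampler favours central modes, and Goyal & Yadav (2026) analyse the failure of tempering to commute with noising. We know of no earlier result that determines a worst-case suppression rate or relates it to the codebook.

### 2.2 Probability Flow with a Discrete Target

The exact flow divides noise space into cells, one per token. Pierret et al. (2026) show that these cells are open and simply connected, but can be non-convex and unexpectedly unbounded. Bozorgnia (2026) also compares them with optimal transport cells, and Biccari et al. (2026) describe the late-time dynamics by a nonsmooth limiting field. Our question concerns the measure of these cells under a narrower Gaussian. Lemma 4.1 extends the construction of cell centres by Pierret et al., and our extremal example uses an invariant line, as their four-point example does.

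### 2.3 Geometric Tools

Deducing a Lipschitz bound for a heat-flow map from a Hessian bound follows Kim & Milman (2012). Geometric weighting of coordinates is borrowed from Carlier et al. (2010), who use it to turn optimal transport into the coordinate-by-coordinate Knothe map. Theorem 4.6 was suggested by the theorem of Danzer & Grünbaum (1962) that a set in $\mathbb R^n$ without obtuse angles has at most $2^n$ points. Our proofs do not invoke these results.

## 3. Background

### 3.1 Continuous Diffusion for Categorical Data

Let $E=\{e_k\}_{k=1}^V$ consist of $V\ge2$ distinct points of $\mathbb R^n$, and let $p$ be a prior on tokens, possibly with zero entries. We write $|\cdot|$ for the Euclidean norm. The noisy latent is $X_t=\alpha_tX_0+\sigma_t\mathcal N(0,\mathrm I)$. In the variables $z=X_t/\sigma_t$ and $s=\alpha_t/\sigma_t$, the probability flow ODE (Song et al., 2021) of an optimally trained model reads

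$$
\dot z_s=m_s(z_s),\qquad m_s(z)=\sum_j\pi_s(j|z)\,e_j,\qquad \pi_s(j|z)\propto p_j\,e^{-|z-se_j|^2/2}. \tag{1}
$$

We run it from pure noise, $s=0$, to $s=\infty$. Its flow $\Psi_s$ is a diffeomorphism carrying $\mathcal N(0,\mathrm I)$ to $\sum_jp_j\mathcal N(se_j,\mathrm I)$. Token $k$ is generated when $z_s/s\to e_k$.

Translating $E$ by $c$ replaces $z_s$ by $z_s+sc$, and dilating $E$ rescales time. Neither changes the token generated from a given $z_0$. Orthogonal maps of $E$ preserve the output distribution for isotropic initial noise.

### 3.2 Finite Scalar Quantization

Following Popov et al. (2026), the base2 and base3 FSQ codebooks are $\{-1,1\}^n$ and $\{-1,0,1\}^n$. A token without zero coordinates is called a *corner*. Generating $N$ tokens jointly amounts to running (1) with the codebook $E^N\subset\mathbb R^{nN}$ and a prior on sequences.

### 3.3 Shrinking the Initial Noise

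Fix $\tau\in(0,1)$ and put $\beta=\tau^{-2}-1$. Let $q$ be the distribution of the generated token when $z_0\sim\mathcal N(0,\tau^2\mathrm I)$. For a nonempty proper set $S$ of tokens, define the *suppression exponent*

$$
\kappa(E,S)=\liminf_{\varepsilon\to0}\frac{\log Q_S(\varepsilon)}{\log\varepsilon},\qquad Q_S(\varepsilon)=\sup_{p:\ p(S)\le\varepsilon}q(S).
$$

The exponent of the codebook is $\kappa(E)=\min_k\kappa(E,\{k\})$. A union bound gives $\kappa(E,S)\ge\kappa(E)$ for every $S$.

The density of the shrunken noise relative to the standard one is $\tau^{-n}e^{-\beta|z|^2/2}$. Hence $q\le\tau^{-n}p$, and all exponents are at least $1$. True tempering, $q_k\propto p_k^{1/\tau^2}$, would have exponent $\tau^{-2}$.

## 4. Suppression Properties of FSQ Method

Throughout, $L=\log(1/\varepsilon)$. Positive constants $c,C$ may depend on $E$, $S$ and $\tau$, but not on the prior.

### 4.1 General Codebooks

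We begin by describing the initial noise conditionally on the generated token.

**Lemma 4.1.** *If $p_k>0$, the limit $F_k(\xi)=\lim_{s\to\infty}\Psi_s^{-1}(\xi+se_k)$ exists. It is $1$-Lipschitz in $\xi$ and continuous in $p$. The trajectory started at $F_k(\xi)$ satisfies $z_s-se_k\to\xi$, and*

$$
q_k=(2\pi\tau^2)^{-n/2}\int_{\mathbb R^n}p_k\exp\Big(-\frac{|\xi|^2+\beta|F_k(\xi)|^2}{2}\Big)\,d\xi. \tag{2}
$$

The proof is in Appendix A. By (2), a rare token escapes suppression if some prior places $F_k(0)$ near the origin. A topological argument in Appendix B produces such priors.

**Statement 4.2.** *Let $k\in S$, and let $B$ be a nonempty set of embeddings of tokens outside $S$. Then*

$$
\kappa(E,S)\le1+\beta\,\frac{\operatorname{dist}(e_k,\operatorname{conv}B)^2}{\operatorname{dist}(e_k,B)^2}\le\tau^{-2}.
$$

*If $e_k\in\operatorname{conv}B$, then for every $\varepsilon\in(0,1)$ some prior has $q_k>p_k=p(S)=\varepsilon$.*

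To obtain exact exponents, let $m(\nu)=\sum_j\nu_je_j$ and $v(\nu)=\sum_j\nu_j|e_j-m(\nu)|^2$ be the mean and variance of a distribution $\nu$ on tokens. Define the *variance-to-bias ratio*

$$
\overline\rho=\max_{k\in S}\ \sup_{\nu:\ \nu(S)=0}\ \frac{v(\nu)}{|m(\nu)-e_k|^2}\in[0,\infty].
$$

Let $\underline\rho\le\overline\rho$ be the same quantity, with $\nu$ restricted to distributions whose support points are all at the same distance from $e_k$. Let $K(\rho)$ be the positive root of

$$
\tau^2K^2+(\rho-1)K=\rho, \tag{3}
$$

with $K(\infty)=1$. This function is smooth and decreasing, with $K(0)=\tau^{-2}$ and $K(1)=\tau^{-1}$. Rearranging (3) gives

$$
K(\rho)-1=\frac{(1-\tau^2)K^2}{K+\rho}\ge\frac{1-\tau^2}{1+\rho}, \tag{4}
$$

and the two sides of the inequality are asymptotically equivalent as $\rho\to\infty$.

**Theorem 4.3.** *For every codebook and every $S$,*

$$K(\overline\rho)\le\kappa(E,S)\le K(\underline\rho).$$

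*More precisely, if $\overline\rho<\infty$, then for all small $\varepsilon$*

$$
c\,\varepsilon^{K(\underline\rho)}L^{-n/2}\le Q_S(\varepsilon)\le C\,\varepsilon^{K(\overline\rho)}L^{n/2+K(\overline\rho)}.
$$

The proof, in Appendix C, bounds how fast the noisy density can fall along a trajectory on which the model does not yet predict $S$. Together with Statement 4.2, the theorem gives a dichotomy: **$\kappa(E,S)>1$ if and only if no token of $S$ lies in the convex hull of the tokens outside $S$.**

The theorem also gives a sampling interpretation to the metric $D(E)=\frac1V\sum_kd_k^2$ of Popov et al. (2026), where $d_k$ is the distance from $e_k$ to its nearest neighbour. Suppose that $E$ lies on a sphere of radius $R$, and take $S=\{k\}$. Put $e_k=0$ and write the centre of the sphere as $Ru$. Then $|e_j|^2=2R\langle e_j,u\rangle$, so

$$
1+\frac{v(\nu)}{|m(\nu)|^2}\le\frac{2R}{\langle m(\nu),u\rangle}\le\frac{4R^2}{d_k^2}.
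$$

By (4), the average of $\kappa(E,\{k\})$ over tokens is at least $1+(1-\tau^2)D(E)/(4R^2)$.

### 4.2 Exponents of FSQ Codebooks

For FSQ the two ratios coincide in the main cases, as shown in Appendix D.

**Theorem 4.4.** *Let $E$ be an FSQ codebook of dimension $n$. Let $S\subset E^N$ be the event that a given position of the sequence holds token $k$, and write $\kappa=\kappa(E^N,S)$.*

1. *For base2 and $N=1$, we have $\kappa=K(n-1)$.*
2. *For base2 and any $N$, we have $\kappa\ge K\big(\tfrac n2(\sqrt N+1)-1\big)$, with equality whenever $N$ is a perfect square. As $N\to\infty$ through all integers, $\kappa-1\sim 2(1-\tau^2)/(n\sqrt N)$.*
3. *For base3, if $e_k$ has $d\ge1$ zero coordinates, then $\kappa=1$. Moreover, there are priors with $p(S)\to0$ and $q(S)/p(S)\to\tau^{-d}$.*
4. *For a base3 corner and $N\ge2$, we have $\kappa=K\big(n^2(N-1)+n-1\big)$. For $N=1$, we have $K(9n/8-1)\le\kappa\le K(n-1)$.*

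In particular, $\kappa(E)=K(n-1)$ for base2 and $\kappa(E)=1$ for base3.

The extremal prior in part 1 spreads mass $1-\varepsilon$ evenly over the $n$ neighbours of the rare token. Each neighbour is at distance $2$ from it, but their mean is at distance only $2/\sqrt n$. While the model hesitates among the plausible tokens, it moves almost as if it were generating the rare one.

### 4.3 Optimal Codebooks

This hesitation can be removed by making the sampler resolve one bit at a time. Consider the *rescaled base2 FSQ* codebook

$$
E_\eta=\{\pm1\}\times\{\pm\eta\}\times\dots\times\{\pm\eta^{n-1}\}.
$$

It lies in the same cube as base2 FSQ and has the same tokens, so it requires no change to the tokenizer.

**Theorem 4.5.** *For every $n$ and every $0<\eta\le1/10$,*

$$
\kappa(E_\eta)\ge\frac{1+18\eta}{\tau^2+18\eta}.
$$

**Theorem 4.6.** *Every codebook in $\mathbb R^n$ with more than $2^n$ tokens satisfies*

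$$
\kappa(E)\le\tau^{-2}-\frac{\tau^{-2}-1}{9n^2}.
$$

The proofs are in Appendices E and F. Subsets of $E_\eta$ inherit the bound of Theorem 4.5, because priors may have zero entries. Therefore

$$
\sup_{E\subset\mathbb R^n,\ \#E=V}\kappa(E)=\tau^{-2}\quad\Longleftrightarrow\quad V\le2^n.
$$

Thus rescaled base2 FSQ carries the largest vocabulary for which the exponent of a true temperature can be approached. Since Theorem 4.5 does not depend on the dimension, it also covers sequences if the scaling runs through all $nN$ coordinates. The cost is that these coordinates are resolved over a much wider range of noise levels.

## 5. Numerical Values

Table 1 evaluates our formulae at the noise scale $\tau=2/3$, dimension $n=8$ and context length $1024$ used by Popov et al. (2026). No model was trained. For comparison we include one-hot embeddings. They are pairwise equidistant, so $\underline\rho=\overline\rho=(V-2)/V$ for a single token.

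*Table 1. Suppression exponents for $\tau=2/3$. True tempering gives $2.25$.*

| Codebook and token | $N$ | Exponent |
|---|---|---|
| Rescaled base2, $\eta=0.01$ | 1 | at least $1.88$ |
| One-hot, $V=256$ | 1 | $1.503$ |
| Base2 | 1 | $1.080$ |
| Base2 | 1024 | $1.0042$ |
| Base3, the 256 corners | 1024 | $1.0000085$ |
| Base3, the other 6305 tokens | any | $1$ |

The central base3 token can be amplified by a factor approaching $(3/2)^8\approx25.6$. For $N=1$, this is the largest factor possible for any codebook in $\mathbb R^8$.

## 6. Conclusion

The effect of shrinking the initial noise on rare tokens depends strongly on the codebook. Standard FSQ guarantees only a small part of the suppression given by a true temperature, or none of it. Geometric rescaling restores the full exponent in the limit, at the largest vocabulary size for which this is possible.

Our results concern the exact, unguided ODE and worst-case priors, with $\varepsilon\to0$ for a fixed codebook. They are compatible with the gains observed on particular speech data. Two FSQ exponents are bounded but not determined exactly: that of a base3 corner when $N=1$, and that of a base2 token when $N$ is not a square.

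## Impact Statement

This work is theoretical. It shows that reduced initial noise should not be relied on to exclude unlikely or undesirable outputs.

## References

- Biccari, U., Huang, J., Liu, K., and Zuazua, E. Late-time dynamics of flow matching: distance geometry and learning. arXiv:2611.27653, 2026.
- Bozorgnia, F. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479, 2026.
- Carlier, G., Galichon, A., and Santambrogio, F. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41, 2010.
- Danzer, L. and Grünbaum, B. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 79, 1962.
- Dieleman, S. et al. Continuous diffusion for categorical data. arXiv:2211.15089, 2022.
- Goyal, K. and Yadav, S. Tempering does not commute with diffusion: posterior-covariance geometry of noisy scores. arXiv:2611.41505, 2026.
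- Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.
- Kingma, D. P. and Dhariwal, P. Glow: generative flow with invertible 1×1 convolutions. *NeurIPS*, 2018.
- Mentzer, F., Minnen, D., Agustsson, E., and Tschannen, M. Finite scalar quantization: VQ-VAE made simple. *ICLR*, 2024.
- Peñaherrera, D., Aggarwal, R., and Koes, D. R. Scalable inference-time annealing with surrogate likelihood estimators. arXiv:2605.31498, 2026.
- Pierret, E., Hertrich, J., Hurault, S., and Delon, J. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- Popov, V., Gu, W., Sadekova, T., Aparin, G., and Yermekova, A. Optimality of FSQ tokens for continuous diffusion for categorical data with application to text-to-speech. arXiv:2606.09962, 2026.
- Song, Y. et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
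- Xu, Y., Wu, Y., Park, S., Zhou, Z., and Tulsiani, S. Temporal score rescaling for temperature sampling in diffusion and flow models. arXiv:2510.01184, 2025.

## A. Proof of Lemma 4.1

The Jacobian of $m_s$ is $s$ times the posterior covariance matrix, so it is positive semidefinite. Distances between solutions of (1) are therefore nondecreasing, and $\Psi_s^{-1}$ is $1$-Lipschitz.

Translate so that $e_k=0$. For $|z|\le R$,

$$
\pi_s(j|z)\le\frac{p_j}{p_k}\exp\big(sR|e_j|-s^2|e_j|^2/2\big). \tag{5}
$$

Hence $|m_s|$ is bounded on this ball by an integrable function of $s$. Denote the integral of that function over $[s,\infty)$ by $\omega(s)$.

Let $|\xi|\le R-1$, $s<s'$ and $\omega(s)<1$. The solution equal to $\xi$ at time $s'$ stays in the ball on $[s,s']$, and at time $s$ it is within $\omega(s)$ of $\xi$. Thus

$$|\Psi_{s'}^{-1}(\xi)-\Psi_s^{-1}(\xi)|\le\omega(s).$$

So $F_k$ exists and is $1$-Lipschitz. Letting $s'\to\infty$ also gives $|\Psi_s(F_k(\xi))-\xi|\le\omega(s)$. These bounds are uniform when $p_k$ is bounded away from zero, which proves continuity in $p$.

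Now let $J\sim p$ and $\xi\sim\mathcal N(0,\mathrm I)$ be independent. For each $s$, the vector $\Psi_s^{-1}(\xi+se_J)$ is standard normal. So is its limit $F_J(\xi)$, and this initial point generates $J$. Reweighting by the density $\tau^{-n}e^{-\beta|z_0|^2/2}$ gives (2). ∎

We record a consequence. If the integrand in (2) is everywhere at most $M\le1/2$, then

$$
q_k\le CM\log^{n/2}(1/M). \tag{6}
$$

To see this, use the bound $M$ on the ball $|\xi|^2\le2\log(1/M)$ and the bound $e^{-|\xi|^2/2}$ outside it.

## B. Proof of Statement 4.2

Normalize so that $e_k=0$ and $\operatorname{dist}(0,B)=1$. For a distribution $\nu$ on $B$, take the prior $\varepsilon\delta_k+(1-\varepsilon)\nu$ and the trajectory started at $F_k(0)$. Since $z_s\to0$,

$$
F_k(0)=-\sum_{e_j\in B}A_je_j,\qquad A_j=\int_0^\infty\pi_s(j|z_s)\,ds.
$$

By (5) and the uniform bounds of Appendix A, each $A_j$ is finite and continuous in $\nu$. It vanishes exactly when $\nu_j=0$.

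The map $\nu\mapsto(A_j/\sum_iA_i)_j$ is therefore a continuous self-map of the simplex that preserves every face. Such a map is onto: the linear homotopy to the identity preserves the boundary, so the map has degree one. We can thus choose $\nu$ so that the normalized $A_j$ represent the point of $\operatorname{conv}B$ nearest to $0$. Then

$$
|F_k(0)|=\operatorname{dist}(0,\operatorname{conv}B)\sum_jA_j. \tag{7}
$$

For $|z|\le1$ and $s\ge1$, inequality (5) gives $\pi_s(B|z)\le\exp(L+s-s^2/2)$. The integral of this bound over $s\ge s_0:=\sqrt{2L}+2$ is at most $e^{-\sqrt{2L}}$.

For large $L$ we have $|z_s|<1$ at all times $s\ge s_0$. Otherwise, integrating from the last time at which $|z_s|=1$ would give $1\le e^{-\sqrt{2L}}\max_j|e_j|$. Consequently $\sum_jA_j\le\sqrt{2L}+3$. Restricting (2) to $|\xi|\le1$ gives

$$q_k\ge c\,\varepsilon\exp\big(-\beta(|F_k(0)|+1)^2/2\big),$$

and (7) yields the bound on the exponent.

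If $0\in\operatorname{conv}B$, then (7) gives $F_k(0)=0$ for any $\varepsilon$, and so $|F_k(\xi)|\le|\xi|$. The span of the support of the prior is invariant under the flow, and the posterior covariance is positive definite on it. The inequality is therefore strict for nonzero $\xi$ in this span, and by continuity on an open set. Replacing $|F_k(\xi)|$ by $|\xi|$ in (2) gives exactly $p_k$. Hence $q_k>p_k$. ∎

## C. Proof of Theorem 4.3

If $\overline\rho=\infty$, the lower bound on $\kappa$ is trivial. If $\underline\rho=\infty$, the upper bound follows from Statement 4.2. We may thus assume in each part that the relevant ratio is finite.

For $K=K(\rho)$, put $\theta=\tau^2K\in(0,1]$. Equation (3) says that $\rho(K-1)=K(1-\theta)$. Expanding gives, for all real $r$ and $x$,

$$
x^2+\beta r^2-(K-1)\big[r^2-x^2+\rho(r+x)^2\big]=\tau^{-2}\big(\theta x-(1-\theta)r\big)^2. \tag{8}
$$

### C.1 Upper Bound on $Q_S$

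**Step 1: a separating direction.** We claim that for each $k\in S$ there is a unit vector $u_k$ such that, for small $\delta$ and every distribution $\nu$ with $\nu(S)\le\delta$,

$$
\langle m(\nu)-e_k,u_k\rangle>0,\qquad v(\nu)\le(\overline\rho+C\delta)\,\langle m(\nu)-e_k,u_k\rangle^2. \tag{9}
$$

Put $e_k=0$ and first take $\delta=0$. If only one token lies outside $S$, its direction works. Otherwise, let $\nu^*$ maximize $v/|m|^2$ among distributions with $\nu(S)=0$. Call the maximum $\rho_k\in(0,\overline\rho]$, and set $u_k=m(\nu^*)/|m(\nu^*)|$.

Since $v$ is concave in $\nu$, the function $\sqrt{\rho_k}\langle m,u_k\rangle-\sqrt v$ is convex. At $\nu^*$ it has the same value and gradient as $\sqrt{\rho_k}|m|-\sqrt v$, which attains its minimum $0$ there. Hence $\sqrt v\le\sqrt{\rho_k}\langle m,u_k\rangle$ whenever $\nu(S)=0$.

No token outside $S$ has $\langle e_j,u_k\rangle=0$. Indeed, mixing it with weight $t$ of another token outside $S$ would make the left side of order $\sqrt t$ and the right side $O(t)$. This proves (9) for $\delta=0$. The ratio $v/\langle m,u_k\rangle^2$ is then smooth near the compact set $\{\nu(S)=0\}$, which gives (9) for small $\delta$.

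**Step 2: the density along a trajectory.** Write $\pi_s$ for the posterior along a trajectory, and $m$, $v$ for its mean and variance. Define

$$h(s)=-\log\sum_jp_je^{-|z_s-se_j|^2/2}.$$

Then $h(0)=|z_0|^2/2$, and

$$\dot h=\sum_j\pi_s(j)\langle z_s-se_j,\,m-e_j\rangle=sv\ge0.$$

For every $j$ with $p_j>0$,

$$
h(s)=\log\frac{\pi_s(j)}{p_j}+\frac{|z_s-se_j|^2}{2}. \tag{10}
$$

Averaging (10) over $\pi_s$ and using $KL(\pi_s\|p)\ge0$ gives

$$
2h\ge|z_s-sm|^2+s^2v. \tag{11}
$$

**Step 3: a barrier.** Let $u$ be a unit vector. Suppose that on $[0,s_1]$ we have $a:=\langle m,u\rangle\ge0$ and $v\le\rho a^2$. We claim that

$$
2h(s_1)\le|z_0|^2+\rho\,(|z_0|+|z_{s_1}|)^2. \tag{12}
$$

Fix $r>|z_0|$, and put $y=r+\langle z_s,u\rangle$ and $\Delta=2h-r^2-\rho y^2$. Then $\dot y=a$, $y>0$, $\Delta(0)<0$, and

$$s\dot\Delta=2\,(s^2v-\rho\,y\,sa).$$

- If $sa\le y$, then $s^2v\le\rho(sa)^2\le\rho\,y\,sa$, so $s\dot\Delta\le0$.
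- If $sa>y$, then $|z_s-sm|\ge sa-y+r>r$. By (11), $s^2v\le2h-r^2=\Delta+\rho y^2$, so $s\dot\Delta\le2\Delta$.

Thus $\max(\Delta,0)/s^2$ is nonincreasing. It vanishes near $s=0$, so $\Delta\le0$ on $[0,s_1]$. Letting $r\downarrow|z_0|$ proves (12).

**Step 4: stopping.** Let $p(S)\le\varepsilon$ with $\varepsilon$ small. Take $\delta=1/L>\varepsilon$, and let $\rho=\overline\rho+C\delta$ as in (9). Consider the trajectory started at $F_j(\xi)$, where $j\in S$ and $p_j>0$.

Since $\pi_0(S)<\delta$ and $\pi_s(S)\to1$, there is a first time $s_1$ with $\pi_{s_1}(S)=\delta$. Some $k\in S$ then satisfies

$$\ell:=\log\frac{\pi_{s_1}(k)}{p_k}\ge\log\frac\delta\varepsilon.$$

Translate so that $e_k=0$, which changes neither $z_0$ nor $h$. Put $r=|z_0|$ and $x=|z_{s_1}|$. By (9), Step 3 applies, so (10) and (12) give

$$2\ell\le r^2-x^2+\rho(r+x)^2.$$

By (8), $x^2+\beta r^2\ge2(K(\rho)-1)\ell$. Therefore

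$$
h(\infty)+\frac{\beta r^2}{2}\ge h(s_1)+\frac{\beta r^2}2=\ell+\frac{x^2+\beta r^2}{2}\ge K(\rho)\,\ell.
$$

By (10), $h(\infty)=\log(1/p_j)+|\xi|^2/2$. So the integrand in (2) for token $j$ is at most $(\varepsilon L)^{K(\rho)}$. Since $K(\rho)=K(\overline\rho)-O(1/L)$, this is at most $C(\varepsilon L)^{K(\overline\rho)}$. Applying (6) and summing over $j\in S$ proves the upper bound.

### C.2 Lower Bound on $Q_S$

Let $k$ and $\nu$ attain $\rho=\underline\rho$. Normalize so that $e_k=0$ and $u=m(\nu)$ is a unit vector. Every support point of $\nu$ then has $|e_j|^2=1+\rho$. By maximality, $u$ is the point of least norm in the convex hull of the support. Hence $\langle e_j,u\rangle\ge1$ on the support, and averaging over $\nu$ forces equality.

Take the prior $\varepsilon\delta_k+(1-\varepsilon)\nu$. On the line $\mathbb Ru$, all support points of $\nu$ have the same likelihood. The line is therefore invariant, and $z_s=y(s)u$ satisfies

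$$
0\le\dot y\le\min\Big\{1,\ \exp\Big(L+sy-\frac{(1+\rho)s^2}{2}\Big)\Big\}. \tag{13}
$$

By (3), $2\theta-1+\rho=\sqrt{(\rho-1)^2+4\rho\tau^2}>0$. Define

$$b=\sqrt{\frac{2L}{2\theta-1+\rho}},\qquad r=\theta b,\qquad x=(1-\theta)b.$$

Then $r^2-x^2+\rho(r+x)^2=2L$, and (8) gives $x^2+\beta r^2=2(K-1)L$.

On the trajectory with limit $xu$ we have $y\le x$. The concave function $L+sx-(1+\rho)s^2/2$ vanishes at $s=b$, where its slope is $-(\theta+\rho)b\le-r$. So (13) gives $\int_0^\infty\dot y\,ds\le b+1/r$, that is,

$$\langle F_k(xu),u\rangle\ge-r-1/r.$$

Also $\langle F_k(0),u\rangle\le0$. By continuity, some $x'\in[0,x]$ has $|F_k(x'u)|\le r+1/r$. On the ball $|\xi-x'u|\le1/r$, the Lipschitz property gives

$$
|\xi|^2+\beta|F_k(\xi)|^2\le(x+1/r)^2+\beta(r+2/r)^2\le2(K-1)L+C.
$$

This ball has volume $cL^{-n/2}$. Hence (2) yields $q_k\ge c\,\varepsilon^KL^{-n/2}$. ∎

## D. Proof of Theorem 4.4

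Assume that the given position is the first. Translate an arbitrary sequence of $S$ to the origin. Let $X$ be a random sequence outside $S$, with mean $m$ and variance $v$, and let $X'$ be its first token. Note that $1+v/|m|^2=\mathbb E|X|^2/|m|^2$.

**Parts 1 and 2.** After reflection and scaling, $X\in\{0,1\}^{nN}$ and $X'\ne0$. Let $a\ge1$ be the expected number of ones in $X'$, and $w$ the expected number of other ones. Then $\mathbb E|X|^2=a+w$.

For $N=1$ we have $a\le a^2\le n|m|^2$. For $N\ge2$, the AM–GM and Cauchy–Schwarz inequalities give

$$
a+w\le a+\frac{\sqrt N-1}{2}+\frac{w^2}{2(\sqrt N-1)}\le\frac{\sqrt N+1}{2}\Big(a^2+\frac{w^2}{N-1}\Big)\le\frac{n(\sqrt N+1)}{2}\,|m|^2.
$$

In both cases $1+\overline\rho\le n(\sqrt N+1)/2$.

Conversely, let $X$ be uniform among sequences with exactly one $1$ in $X'$ and exactly $w$ other ones. These sequences are equidistant from the origin. For $N=1$ this gives $1+\underline\rho\ge n$. For $N\ge2$ it gives

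$$1+\underline\rho\ge\frac{n(1+w)}{1+w^2/(N-1)}.$$

Take $w=\lfloor\sqrt N\rfloor-1$. The right side equals $n(\sqrt N+1)/2$ when $N$ is a square, and is asymptotic to it in general. Theorem 4.3 and (4) finish both parts.

**Part 3.** Fix every coordinate to agree with one sequence of $S$, except for the $d$ coordinates of the first token at which $e_k$ vanishes. Make these independent and symmetric, each equal to $0$ with probability $\varepsilon^{1/d}$.

Equation (1) splits into scalar equations, and the flows of these $d$ coordinates are odd and increasing. In each of them, the initial values leading to $0$ form a centred interval of standard Gaussian measure $\varepsilon^{1/d}$. Its $\mathcal N(0,\tau^2)$ measure is asymptotic to $\varepsilon^{1/d}/\tau$. Hence $q(S)/p(S)\to\tau^{-d}$, and $\kappa=1$.

**Part 4.** After reflection, $X'\in\{0,1,2\}^n\setminus\{0\}$. We have $|X'|^2\le3\|X'\|_1-2$. This is an equality when $\|X'\|_1=1$, and otherwise it follows from $|X'|^2\le2\|X'\|_1$. Put $a=\mathbb E\|X'\|_1\ge1$.

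The other $M=n(N-1)$ coordinates each have variance at most $1$. Let $m''$ be their mean vector. For $M\ge1$, the inequality $a^2\ge2a-1$ gives

$$
\mathbb E|X|^2\le3a-2+M+|m''|^2\le(M+1)a^2+|m''|^2\le n(M+1)|m|^2.
$$

For equality, take the reference sequence whose other tokens are zero. Let $X'$ be a uniformly chosen basis vector, and let the other coordinates be uniform signs. Then $|X|^2=M+1$ is constant and $|m|^2=1/n$. Thus $1+\underline\rho=1+\overline\rho=n(M+1)$.

For $M=0$, the same example gives $1+\underline\rho\ge n$. The inequality $3a-2\le9a^2/8$ gives $1+\overline\rho\le9n/8$. ∎

## E. Proof of Theorem 4.5

By symmetry and scaling, take $E=\prod_{i=1}^n\{0,\eta^i\}$ and $e_k=0$. We index tokens by their embeddings $e$, whose coordinates are denoted by $e^{(i)}$.

Let $\lambda>\kappa(E,\{k\})-1$. There is a sequence of priors with $L=\log(1/p_k)\to\infty$, together with points $\xi$, such that

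$$|\xi|^2+\beta|F_k(\xi)|^2\le2\lambda L.$$

Otherwise (6) would give $\kappa(E,\{k\})\ge1+\lambda$.

**Step 1: a limiting trajectory.** Rescale the trajectories started at $F_k(\xi)$ to $s\mapsto z_{s\sqrt L}/\sqrt L$. These curves are uniformly Lipschitz and nondecreasing in each coordinate. Pass to a subsequence along which they converge locally uniformly to a curve $\zeta$, while $\xi/\sqrt L\to\bar\xi$ and $-L^{-1}\log p_e\to c_e\in[0,\infty]$. Then $c_0=1$, $\min_ec_e=0$, and

$$
|\bar\xi|^2+\beta|\zeta(0)|^2\le2\lambda,\qquad|\zeta_i(s)|\le R_i:=\max\{|\zeta_i(0)|,|\bar\xi_i|\}. \tag{14}
$$

Put

$$g_e(s)=c_e+\tfrac12s^2|e|^2-s\langle\zeta(s),e\rangle,\qquad\ell(s)=\min_eg_e(s).$$

Call $e$ *active* at time $s$ if $g_e(s)=\ell(s)$. The posterior weight of a token that is inactive at $s$ tends to zero uniformly near $s$. If $e$ is active at $s$, then $g_e-\ell$ has a minimum there. Hence, for almost every $s$, the velocity $\dot\zeta(s)$ lies in the convex hull of the active tokens, and each active $e$ satisfies

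$$
\dot\ell=\dot g_e=\sum_je^{(j)}\big(se^{(j)}-\zeta_j-s\dot\zeta_j\big). \tag{15}
$$

**Step 2: the bits settle in order.** Define

$$
\bar R_i=\sum_{j\ge i}\eta^{j-i}R_j,\qquad U_i=\sum_{j\le i}\eta^{-j}\bar R_j,\qquad t_i=5U_i,
$$

with $t_0=0$ and $\bar R_{n+1}=0$. We claim that for $s>t_i$, every active token vanishes in its first $i$ coordinates.

The function $\sum_{j\le i}\eta^{-j}\zeta_j$ increases by at most $2U_i<2s/5$ in total. Its derivative is at least $1$ at almost every time when no active token vanishes in these coordinates. So some token $e'$ that vanishes in them is active at a time $s'\le2s/5$.

Suppose that $e$ is active at $s$ and that its first nonzero coordinate is $j\le i$. Adding $g_e(s)\le g_{e'}(s)$ and $g_{e'}(s')\le g_e(s')$ gives

$$
\tfrac12(s^2-s'^2)(|e|^2-|e'|^2)\le\langle s\zeta(s)-s'\zeta(s'),\,e-e'\rangle\le(s+s')\,\eta^j\bar R_j.
$$

Since $|e|^2-|e'|^2\ge\frac23\eta^{2j}$, we obtain $s-s'\le3U_i<3s/5$. This contradicts $s'\le2s/5$ and proves the claim. In particular $\ell(t_n)=c_0=1$, while $\ell(0)=0$.

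**Step 3: integration.** On $(t_{i-1},t_i)$, the terms $j<i$ of (15) vanish. If some active token has $e^{(i)}=0$, use it in (15), so that the $i$-th term vanishes too. Otherwise $\dot\zeta_i=\eta^i$, and the $i$-th term is $-\zeta_i\dot\zeta_i$. Each term with $j>i$ is at most $\eta^j(s\eta^j+R_j)$. In both cases,

$$
\dot\ell\le\max(-\zeta_i,0)\,\dot\zeta_i+\frac{\eta^{2i+2}}{1-\eta^2}\,s+\eta^{i+1}\bar R_{i+1}.
$$

Since $\zeta_i$ is nondecreasing, the first term integrates to at most $\zeta_i(0)^2/2$. Put $W_i=\eta^iU_i=\sum_{j\le i}\eta^{i-j}\bar R_j$. Integrating the other terms over $[0,t_i]$ and summing over $i$ gives

$$
1\le\frac{|\zeta(0)|^2}{2}+\frac{25\eta^2}{2(1-\eta^2)}\sum_iW_i^2+5\eta\sum_iW_i\bar R_{i+1}.
$$

Young's convolution inequality gives $|\bar R|\le|R|/(1-\eta)$ and $|W|\le|R|/(1-\eta)^2$. For $\eta\le1/10$, the last two terms therefore total at most

$$
\eta\,|R|^2\Big(\frac{25\eta}{2(1-\eta^2)(1-\eta)^4}+\frac5{(1-\eta)^3}\Big)\le9\eta\,\big(|\zeta(0)|^2+|\bar\xi|^2\big).
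$$

With (14), we conclude that

$$
2\le(1+18\eta)|\zeta(0)|^2+18\eta|\bar\xi|^2\le2\lambda\Big(\frac{1+18\eta}{\beta}+18\eta\Big)=2\lambda\,\frac{\tau^2+18\eta}{1-\tau^2}.
$$

Letting $\lambda\downarrow\kappa(E,\{k\})-1$ proves the theorem. ∎

## F. Proof of Theorem 4.6

For $n=1$, some token lies between two others, so $\kappa(E)=1$ by Statement 4.2. Let $n\ge2$ and suppose that the bound fails. Then

$$\kappa(E)\ge1+\beta(1-\delta^2)\qquad\text{for some }0<\delta<\frac1{3n}\le\frac16.$$

**Triangles.** Take distinct $x,y,w\in E$ with $|x-y|\le|y-w|\le|x-w|$. The angles of this possibly degenerate triangle satisfy $\angle w\le\angle x\le\angle y$, and the first two are less than $\pi/2$. The distance from $y$ to the segment $[x,w]$ is thus $|x-y|\sin\angle x$.

Statement 4.2, applied to the token $y$ with $B=\{x,w\}$, gives $\cos\angle x\le\delta$. Since $\angle x\le\angle y\le\pi-\angle x$, we also have $|\cos\angle y|\le\delta$. So in every triangle of $E$, both angles adjacent to a shortest side have cosine at most $\delta$ in absolute value. Projecting the other two sides onto it shows that the shortest side is at most $2\delta$ times the longest.

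**Clusters.** Let $A\subseteq E$ have diameter $d=|x-y|>0$, with $x,y\in A$. By the triangle property, each point of $A$ is within $2\delta d$ of $x$ or of $y$. Name the endpoints so that

$$A'=\{w\in A:\ |w-x|\le2\delta d\}$$

contains at least half of $A$.

For distinct $x',y'\in A'$, the shortest side of the triangle $x'y'y$ is $x'y'$, because $4\delta<1-2\delta$. The unit vector $u$ along $y'-x'$ therefore satisfies

$$
|\langle u,y-x\rangle|\le\delta|y-x'|+|x'-x|\le3\delta d.
$$

**Counting.** Start from $A_0=E$ and set $A_{i+1}=A_i'$. Since $V>2^n$, each of $A_0,\dots,A_n$ has at least two points. Their diameters give $n+1$ unit vectors whose pairwise inner products are at most $3\delta<1/n$ in absolute value. The Gram matrix of these vectors is strictly diagonally dominant, hence invertible. This is impossible for $n+1$ vectors in $\mathbb R^n$. ∎
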